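\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\eps}{\varepsilon}

\title{Polynomial-Time Policy Optimization for Estimation with Unknown Noise Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kalman gain of a known linear system can be learned from output data by policy optimization. Unless the noise is Gaussian, however, the Kalman filter need not be the best estimator. This paper considers learning the best of \emph{all} estimation policies when the noise distributions are unknown and belong to no parametric family. Although the likelihood has spurious local optima, we show that a modified update, which re-estimates only the first noise sample of each record, converges globally. Its rate does not depend on the system matrices or on the horizon. For each fixed observable system, this gives an algorithm that learns the optimal nonlinear filter to accuracy $\eps$ with time and data polynomial in $1/\eps$ and in a regularity bound on the noise. No identifiability, mixing or filter stability is assumed. The algorithm needs each training record to start from a known state. We show that this requirement cannot simply be removed: already for a system with two states, learning from steady-state records is hard under a standard assumption of lattice cryptography.
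\end{abstract}

\section{Introduction}
The Kalman filter minimizes the mean-squared estimation error among linear policies, and among all policies if the noise is Gaussian. In the presence of gusts, outliers or switching disturbances, the best policy is generally a nonlinear function of the entire observation history, and it depends on the entire noise distribution \cite{kitagawa,banerjee}. This paper asks whether that policy can be learned efficiently from output data.

The problem was posed over arbitrary policies by Talebi, Taghvaei and Mesbahi \cite{ttm22}. The dynamics and the observation model are known, the noise statistics are not, and the data are independent output records. In the tradition of adaptive filtering \cite{mehra}, they restrict the search to constant gains and use estimation-control duality to prove that gradient descent converges globally. Later work supplies sample complexity bounds \cite{ttm23}, and treats finite horizons \cite{lini}, the predictor-corrector form \cite{belabbas} and local solutions of the empirical problem \cite{simpson}. A parallel line studies online regret \cite{tsiamis,ye,pai}. The benchmark in all of these results is a linear filter.

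Much less is known for the nonlinear benchmark. Bayesian nonparametric methods fit the noise distribution by simulation \cite{caron}, without a bound on the running time. Online expectation-maximization (EM) is analyzed in terms of stationary points of the likelihood \cite{cappe,lecorff}. The empirical Bayes method of \cite{greenshtein} competes with scalar corrections of a given linear filter. One may also discretize the state and learn a hidden Markov model, but known methods do not then give polynomial complexity. Spectral algorithms need rank conditions \cite{hsu}. The statistically optimal predictor of \cite{han} takes time exponential in the number of hidden states, while the guarantees for efficient predictors decay only logarithmically with the sample size \cite{sharan,han}. Learning general hidden Markov models is believed to be intractable \cite{mossel}, unless one can sample continuations of chosen histories \cite{mahajan,liu}.

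We show that linear dynamics make the problem tractable, and we identify what the tractability rests on. Our starting point is an inequality that takes the place of gradient dominance. It holds for a variant of EM that imputes only the first noise sample of a record, from a prefix of random length. The inequality gives global convergence with no assumption on the system (Theorems~\ref{thm:exact} and~\ref{thm:stoch}), and leads to a polynomial-time algorithm for the optimal nonlinear filter (Theorem~\ref{thm:poly}). To our knowledge, this is the first such algorithm for nonparametric noise. It uses the fact that training records start from a known state. If they start in steady state instead, the same task is at least as hard as the learning with errors problem (Theorem~\ref{thm:hard}).

We formulate the problem in \S\ref{sec:problem} and relate the estimation error to output data in \S\ref{sec:relation}. The update is analyzed in \S\ref{sec:theory}. The algorithm and the hardness result appear in \S\ref{sec:alg}, and \S\ref{sec:concl} concludes. All proofs are in the appendix.

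\section{Background and Problem Formulation}\label{sec:problem}
Consider the system
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+\xi(t),\qquad y(t)=Hx(t)+\omega(t),
\end{equation}
with $x(t)\in\bR^n$ and $y(t)\in\bR^m$. The vectors $\eta(t):=(\xi(t),\omega(t))$ are i.i.d.\ with law $\mu^*$, and independent of $x(0)$. Write $\cY_t:=(y(0),\dots,y(t-1))$. An estimation policy $\cP$ is any measurable, possibly randomized, map from $\cY_t$ to an estimate $\hat x_\cP(t)$. Its error and the optimal error are
\begin{equation*}
\cE_t(\cP):=\E\|x(t)-\hat x_\cP(t)\|^2,\qquad \cE^*_t:=\min_\cP\cE_t(\cP).
\end{equation*}

The matrices $A$ and $H$ are known and $\mu^*$ is not. The training data are independent records $\cY_T$, each started from a known state. No later state is observed. Subtracting the free response $HA^tx(0)$, we take $x(0)=0$ and speak of records \emph{from rest}. The learned policy will be used on trajectories whose initial state is hidden and has an arbitrary law.

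\subsubsection{Noise model}
Call a random vector $\zeta$ \emph{$b$-smooth} if, for every fixed $v$, the laws of $\zeta$ and $\zeta+v$ are within total variation (TV) distance $b\|v\|$. Every density of bounded variation has this property for some $b$. The following assumption is used for the complexity results, but not for the convergence of the update.

\begin{assumption}\label{as:main}
The pair $(A,H)$ is observable. The noises $\xi(t)$ and $\omega(t)$ are independent and have zero mean. For a known $b\ge1$, $\E\|\eta(t)\|^4\le b$ and $\omega(t)$ is $b$-smooth. If the spectral radius $\rho(A)$ exceeds one, then $\xi(t)$ is also $b$-smooth.
\end{assumption}

For $\rho(A)\le1$, as in the undamped oscillator of \cite{ttm22}, the process noise may therefore be discrete, degenerate, or zero most of the time. The optimal filter may have arbitrarily long memory.

\subsubsection{Learning the optimal policy}
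We parameterize policies by the noise laws for which they are optimal. Fix a \emph{dictionary} of laws $\nu_j$ on $\bR^{n+m}$, indexed measurably by a standard Borel space of labels $j$. A distribution $w$ on the labels defines a model in which $j(t)\sim w$ and then $\eta(t)\sim\nu_{j(t)}$, independently over time. Its noise law is $\mu_w:=\int\nu_j\,dw(j)$. The dictionary of all point masses represents every noise law.

Let $p^*_\ell$ and $p^w_\ell$ be the laws of $\cY_\ell$ from rest under $\mu^*$ and $\mu_w$. Our objective is the Kullback--Leibler divergence per time step,
\begin{equation}\label{eq:J}
J_T(w):=\frac1T\,\KL{p^*_T}{p^w_T}.
\end{equation}
Up to a constant, this is the expected negative log-likelihood. Different noise laws can generate the same outputs, and we do not try to identify $\mu^*$.

\section{Estimation-Prediction Relationship}\label{sec:relation}
The surrogate used in \cite{ttm22} is the error in predicting $y(t)$. Over arbitrary policies it determines only $H\hat x_\cP(t)$, so we look $n$ steps ahead. If $(A,H)$ is observable, there are matrices $U_i$ with $\sum_{i=0}^{n-1}U_iHA^i=I$. In the dual picture of \cite{ttm22}, the controls $-U_i^\intercal a$ steer the adjoint state from $0$ to $a$. Define
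\begin{equation*}
\bar x(t):=\sum_{i=0}^{n-1}U_iy(t+i),\qquad \check x(t):=A^n\bar x(t-n),\qquad r(t):=\bar x(t)-\check x(t),
\end{equation*}
the last two for $t\ge n$. The deadbeat estimate $\check x(t)$ is a function of $\cY_t$, and its error $x(t)-\check x(t)$ is a fixed linear function of $\eta(t-n),\dots,\eta(t-1)$. The residual $r(t)$ is a fixed linear function of $\eta(t-n),\dots,\eta(t+n-1)$. In particular, adding a free response to the outputs leaves $r(t)$ unchanged.

Let $r^B(t)$ be the projection of $r(t)$ onto the ball of radius $B$ about the origin. Let $T=(S+1)n$ for an integer $S\ge1$. For records from rest and $i=1,\dots,S$, set
\begin{equation*}
f^w_i(\cY_{in}):=\E_w\big[r^B(in)\mid\cY_{in}\big],\qquad e^*_i:=\min_f\E\|r^B(in)-f(\cY_{in})\|^2,
\end{equation*}
where $\E_w$ is expectation under the model $w$.

\begin{proposition}\label{prop:surrogate}
Suppose that $(A,H)$ is observable and that $\mu^*$ has zero mean and finite variance. There is a constant $v_0$ such that, for every initial law, every policy and every $t\ge T$,
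\begin{equation}\label{eq:surr}
\cE_t(\cP)+v_0=\E\big\|r(t)-\big(\hat x_\cP(t)-\check x(t)\big)\big\|^2,\qquad \max_{i\le S}e_i^*\le\cE_t^*+v_0 .
\end{equation}
Furthermore, for records from rest,
\begin{equation}\label{eq:pinsker}
\frac1S\sum_{i=1}^S\E\|r^B(in)-f_i^w(\cY_{in})\|^2\le\frac1S\sum_{i=1}^Se_i^*+4nB^2J_T(w).
\end{equation}
\end{proposition}

\begin{remark}
A look-ahead cost of this kind was used in \cite{lini} to learn time-varying linear gains. Here it reduces state estimation over all policies to the minimization of \eqref{eq:J}.
\end{remark}

\section{Theoretical analysis}\label{sec:theory}
\subsubsection{Spurious local minima}
The likelihood is a polynomial of degree up to $T$ in $w$, and the benign landscape found in \cite{ttm22} does not persist. Both of our negative results use the observable pair
\begin{equation}\label{eq:delay}
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad H=\begin{bmatrix}1&0\end{bmatrix}.
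\end{equation}

\begin{lemma}\label{lem:spurious}
For the system \eqref{eq:delay}, there is a dictionary $\{\nu_1,\nu_2\}$ with $\mu^*=\nu_1$ such that, for every $T\ge4$, the point mass on $\nu_2$ is a strict local minimizer of $J_T$. The filter that is optimal for $\nu_2$ has error $\cE_t^*+1$ from rest, for all $t\ge2$.
\end{lemma}

\subsubsection{Dominance property}
Ordinary EM replaces $w$ by the posterior law of $j(t)$ given the whole record, averaged over $t$. We instead keep $t=0$ fixed and average over the length of the record:
\begin{equation}\label{eq:plus}
w^+:=\frac1T\sum_{\ell=1}^T\int\mathbb P_w\big(j(0)\in\cdot\mid\cY_\ell\big)\,dp^*_\ell(\cY_\ell).
\end{equation}
The posterior is computed under the current model, and the record comes from the true system.

To allow for an imperfect dictionary, write the true law in any way as a mixture $\mu^*=\int\mu_j^*\,dw^*(j)$, and let
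\[
\Delta:=\int\KL{\mu^*_j}{\nu_j}\,dw^*(j).
\]
If $\mu^*=\mu_{w^*}$, we can take $\Delta=0$.

\begin{proposition}\label{prop:dom}
Let $A$, $H$ and $T$ be arbitrary. If $\Delta$ and $\KL{w^*}{w}$ are finite, then
\begin{equation}\label{eq:dom}
J_T(w)\le\KL{w^*}{w}-\KL{w^*}{w^+}+\Delta .
\end{equation}
\end{proposition}

\begin{remark}
Gradient dominance bounds the suboptimality of a policy by the decrease of the \emph{cost} in one step. Inequality \eqref{eq:dom} bounds it by the decrease of the \emph{divergence from the truth}. The cost may rise along the way, which is how the iterates leave the basin in Lemma~\ref{lem:spurious}. For $T=1$ and $\Delta=0$, \eqref{eq:dom} is the classical inequality for the convex problem of fitting mixture weights \cite{csiszar,cover84}. The new step is a telescoping over horizons: once the effect of $\eta(0)$ is removed, a record from rest becomes a shorter record from rest. This resembles the performance difference lemma in policy optimization \cite{kakade}. By linearity, no distribution mismatch coefficient appears.
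\end{remark}

\subsection{Exact update}
Consider the iteration $w_{k+1}=w_k^+$, which has no stepsize to tune. Summing \eqref{eq:dom} over $k$ gives the following.

\begin{theorem}\label{thm:exact}
Suppose that $\mu^*=\mu_{w^*}$ and $\KL{w^*}{w_0}<\infty$. Then, for every $A$, $H$ and $T$,
\[
\sum_{k=0}^\infty J_T(w_k)\le\KL{w^*}{w_0}.
\]
In particular, $J_T(w_k)\to0$ and $\min_{k<K}J_T(w_k)\le\KL{w^*}{w_0}/K$.
\end{theorem}

For a finite dictionary, any $w_0$ with positive weights qualifies. For the dictionary of point masses, any nondegenerate Gaussian $w_0$ qualifies if $\mu^*$ has a bounded density and finite variance. One may thus start from an arbitrarily mistuned Kalman filter.

\section{Algorithms and Computational Complexity}\label{sec:alg}
\subsubsection{Stochastic update}
Let the dictionary have $N$ elements, and let $w_0$ be uniform. We approximate \eqref{eq:plus} by imputation, as in stochastic EM \cite{celeux}. At iteration $k$, take $M$ fresh records. For each one, draw $\ell$ uniformly from $\{1,\dots,T\}$, and draw a label from $\mathbb P_{w_k}(j(0)\in\cdot\mid\cY_\ell)$. If label $j$ is drawn $M_j$ times, set
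\begin{equation}\label{eq:sem}
w_{k+1}(j)=\frac{M_j+1}{M+N}.
\end{equation}

\begin{theorem}\label{thm:stoch}
Suppose that $\KL{\mu^*}{\mu_w}$ is finite for some $w$. For every $A$, $H$ and $T$, the iterates \eqref{eq:sem} satisfy
\[
\frac1K\sum_{k=0}^{K-1}\E J_T(w_k)\le\min_w\KL{\mu^*}{\mu_w}+\frac{\log N}{K}+\frac NM .
\]
\end{theorem}

\begin{remark}
The optimization and sampling terms involve neither the system nor its dimensions nor the horizon. The only nontrivial operation in \eqref{eq:sem} is posterior sampling under a \emph{known} noise law. Thus, for linear systems started from a known state, learning reduces to inference.
\end{remark}

\subsubsection{Learning the optimal filter in polynomial time}
We now state the main result. An operation is a real arithmetic operation, comparison, rounding, evaluation of an elementary function, or draw of a uniform variable.

\begin{theorem}\label{thm:poly}
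Fix an observable pair $(A,H)$. There are constants $c=c(n,m)$ and $C=C(A,H)$, and a randomized algorithm with the following property. Given $b\ge1$, $\eps\in(0,1/2]$ and records from rest, it uses at most $C(b/\eps)^c$ output samples and operations. It returns a time-invariant policy $\cP$ that depends on the last $T\le C(b/\eps)^c$ outputs and costs at most $C(b/\eps)^c$ operations per estimate. Whenever Assumption~\ref{as:main} holds,
\[
\cE_t(\cP)\le\cE_t^*+\eps\qquad\text{for every initial law and every }t\ge T,
\]
where the left side is also averaged over the training.
\end{theorem}

The algorithm has three steps.
\begin{enumerate}
\item Add to each training record a simulated record driven by small Gaussian noise.
\item Run \eqref{eq:sem} with a dictionary of narrow Gaussians centered on a grid, and keep a uniformly chosen iterate $w$.
\item To estimate $x(t)$, add to $\check x(t)$ an average of the predictions $f_i^w$ over recent windows. The hidden state at the start of each window is handled by exponential weights over a grid of candidates.
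\end{enumerate}
The benchmark $\cE_t^*$ knows $\mu^*$ and the initial law, and uses the entire history. The exponent $c$ does not depend on how quickly that filter forgets. We have not tried to optimize it.

\subsubsection{Hidden initial states}
Could the training also be done without knowing the initial state? Recall the decision version of \emph{learning with errors} (LWE) \cite{regev}, with dimension $g$, modulus $q$ and error rate $\alpha$. One receives independent samples $(v,\theta)\in\bZ_q^g\times\bR/\bZ$ with $v$ uniform, and must decide between two cases. In the first, $\theta$ is uniform and independent of $v$. In the second, $\theta=\langle s,v\rangle/q+e$, where the secret $s\in\bZ_q^g$ is drawn uniformly once, and $e$ is an independent error with density proportional to $\exp(-\pi e^2/\alpha^2)$.

\begin{theorem}\label{thm:hard}
Consider the system \eqref{eq:delay} with $\omega(t)$ uniform on $[-1,1]$. Suppose that some algorithm achieves the guarantee of Theorem~\ref{thm:poly} from steady-state records, whose number and lengths it may choose. Then LWE with $q\ge g^3$ and $\alpha\le1$ can be decided with time and samples polynomial in $q$ and $g^g$, with success probability at least $2/3$ for all large $g$.
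\end{theorem}

\begin{remark}
The modulus-dimension tradeoff of \cite{blprs} reduces LWE with dimension $k=g^2$ and modulus $q_0$ to LWE with dimension $g$ and modulus $q_0^g$, at the cost of a polynomial factor in the error rate. An algorithm as in Theorem~\ref{thm:hard} would therefore solve LWE with polynomial modulus and a suitable inverse-polynomial error rate in time $\exp(O(\sqrt k\log k))$. For standard parameters of this kind, the best known algorithms take time $2^{\Omega(k)}$.
\end{remark}

\begin{remark}
In \eqref{eq:delay} we have $A^2=0$, so a record from rest reaches steady state at time $2$. \emph{Deleting the first two samples of every record turns a polynomial-time problem into an LWE-hard one.} The obstruction is computational. The update \eqref{eq:sem} has at most $(M+1)^N$ possible outcomes, and the error of each resulting policy in predicting $r^B(t)$ can be estimated from steady-state records. Exhaustive search thus needs only polynomially many of them.
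\end{remark}

\section{Conclusions}\label{sec:concl}
We have shown that, in fixed dimension, the optimal nonlinear filter of a linear system with unknown noise distributions can be learned in polynomial time from records that start at a known state. The underlying update converges globally even where the likelihood has spurious local optima. From steady-state records, complexity polynomial in both $b$ and $1/\eps$ is ruled out under the exponential hardness of LWE. Our hard instances have growing $b$, so the steady-state problem with fixed $b$ is not settled here. The polynomial in Theorem~\ref{thm:poly} also has high degree. Combining Theorem~\ref{thm:stoch} with small dictionaries and particle smoothers is a natural route to a practical method.

\begin{thebibliography}{99}
\bibitem{kitagawa} G. Kitagawa, ``Non-Gaussian state-space modeling of nonstationary time series,'' \emph{J. Amer. Statist. Assoc.}, vol. 82, 1987.
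\bibitem{banerjee} I. Banerjee and I. Gurvich, ``Goggin's corrected Kalman filter: Guarantees and filtering regimes,'' arXiv:2502.14053, 2025.
\bibitem{ttm22} S. Talebi, A. Taghvaei, and M. Mesbahi, ``Duality-based stochastic policy optimization for estimation with unknown noise covariances,'' arXiv:2210.14878, 2022.
\bibitem{mehra} R. Mehra, ``Approaches to adaptive filtering,'' \emph{IEEE Trans. Autom. Control}, vol. 17, 1972.
\bibitem{ttm23} S. Talebi, A. Taghvaei, and M. Mesbahi, ``Data-driven optimal filtering for linear systems with unknown noise covariances,'' arXiv:2305.17836, 2023.
\bibitem{lini} H. Li and Y.-H. Ni, ``Policy optimization of finite-horizon Kalman filter with unknown noise covariance,'' arXiv:2310.15467, 2023.
\bibitem{belabbas} A. Belabbas and A. Olshevsky, ``Interpretable gradient descent for the Kalman gain,'' arXiv:2507.14354, 2025.
\bibitem{simpson} L. Simpson and M. Diehl, ``Identification of a Kalman filter: Consistency of local solutions,'' arXiv:2601.04198, 2026.
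\bibitem{tsiamis} A. Tsiamis and G. Pappas, ``Online learning of the Kalman filter with logarithmic regret,'' arXiv:2002.05141, 2020.
\bibitem{ye} L. Ye, A. Zhang, M. Chi, B. Du, and J. Hu, ``Online learning of Kalman filtering: From output to state estimation,'' arXiv:2603.27159, 2026.
\bibitem{pai} C.-F. Pai and Y. Zheng, ``Online nonstochastic prediction: Logarithmic regret via predictive online least squares,'' arXiv:2605.04364, 2026.
\bibitem{caron} F. Caron, M. Davy, A. Doucet, E. Duflos, and P. Vanheeghe, ``Bayesian inference for linear dynamic models with Dirichlet process mixtures,'' \emph{IEEE Trans. Signal Process.}, vol. 56, 2008.
\bibitem{cappe} O. Capp\'e, ``Online EM algorithm for hidden Markov models,'' arXiv:0908.2359, 2009.
\bibitem{lecorff} S. Le Corff and G. Fort, ``Online expectation maximization based algorithms for inference in hidden Markov models,'' arXiv:1108.3968, 2011.
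\bibitem{greenshtein} E. Greenshtein, A. Mansura, and Y. Ritov, ``Empirical Bayes improvement of Kalman filter type of estimators,'' arXiv:1406.1000, 2014.
\bibitem{hsu} D. Hsu, S. Kakade, and T. Zhang, ``A spectral algorithm for learning hidden Markov models,'' \emph{J. Comput. Syst. Sci.}, vol. 78, 2012.
\bibitem{han} Y. Han, T. Jiang, and Y. Wu, ``Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes,'' arXiv:2404.15454, 2024.
\bibitem{sharan} V. Sharan, S. Kakade, P. Liang, and G. Valiant, ``Prediction with a short memory,'' in \emph{Proc. STOC}, 2018.
\bibitem{mossel} E. Mossel and S. Roch, ``Learning nonsingular phylogenies and hidden Markov models,'' in \emph{Proc. STOC}, 2005.
\bibitem{mahajan} G. Mahajan, S. Kakade, A. Krishnamurthy, and C. Zhang, ``Learning hidden Markov models using conditional samples,'' in \emph{Proc. COLT}, 2023.
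\bibitem{liu} A. Liu and A. Moitra, ``Model stealing for any low-rank language model,'' in \emph{Proc. STOC}, 2025.
\bibitem{csiszar} I. Csisz\'ar and G. Tusn\'ady, ``Information geometry and alternating minimization procedures,'' \emph{Statistics and Decisions}, Suppl. 1, 1984.
\bibitem{cover84} T. Cover, ``An algorithm for maximizing expected log investment return,'' \emph{IEEE Trans. Inf. Theory}, vol. 30, 1984.
\bibitem{kakade} S. Kakade and J. Langford, ``Approximately optimal approximate reinforcement learning,'' in \emph{Proc. ICML}, 2002.
\bibitem{celeux} G. Celeux and J. Diebolt, ``The SEM algorithm: A probabilistic teacher algorithm derived from the EM algorithm for the mixture problem,'' \emph{Comput. Statist. Quarterly}, vol. 2, 1985.
\bibitem{regev} O. Regev, ``On lattices, learning with errors, random linear codes, and cryptography,'' \emph{J. ACM}, vol. 56, 2009.
\bibitem{blprs} Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehl\'e, ``Classical hardness of learning with errors,'' in \emph{Proc. STOC}, 2013.
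\bibitem{cbl} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}. Cambridge Univ. Press, 2006.
\bibitem{shearer} J. Shearer, ``On a problem of Spencer,'' \emph{Combinatorica}, vol. 5, 1985.
\end{thebibliography}

\appendix

\subsection{Proof of Proposition~\ref{prop:surrogate}}
\begin{proof}
The difference $\bar x(t)-x(t)$ is a fixed linear function of $\eta(t),\dots,\eta(t+n-1)$. It has zero mean and is independent of $(x(t),\cY_t)$. This gives the identity in \eqref{eq:surr}, with $v_0=\E\|\bar x(t)-x(t)\|^2$.

Let $t_0=t-in$, and let $\mathcal F$ be generated by $x(0)$ and the noise before time $t_0$. The sequence $y(t_0+s)-HA^sx(t_0)$, $s\ge0$, is a record from rest that is independent of $\mathcal F$. Its residual at time $in$ is $r(t)$. Moreover, $\cY_t$ is determined by $\mathcal F$ and the first $in$ entries of this record. Since projection onto a ball is $1$-Lipschitz,
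\[
e_i^*\le\min_f\E\|r^B(t)-f(\cY_t)\|^2\le\min_f\E\|r(t)-f(\cY_t)\|^2=\cE_t^*+v_0 .
\]

For \eqref{eq:pinsker}, let $f_i^*=\E[r^B(in)\mid\cY_{in}]$. The $i$-th term on the left equals $e_i^*+\E\|f_i^w-f_i^*\|^2$. Given $\cY_{in}$, the vector $r^B(in)$ is a function of the next $n$ outputs and has norm at most $B$. By Pinsker's inequality, $\|f_i^w-f_i^*\|^2$ is at most $2B^2$ times the divergence between the two conditional laws of those outputs. The blocks of outputs are disjoint for different $i$, so the chain rule gives $\sum_i\E\|f_i^w-f_i^*\|^2\le2B^2TJ_T(w)$. Finally, $T\le2nS$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:spurious}}
\begin{proof}
In both laws, let $\omega$ be uniform on $[-1/4,1/4]$ and independent of $\xi$. Under $\nu_1$, let $\xi=(\sigma,\sigma)$ for a uniform sign $\sigma$. Under $\nu_2$, let $\xi=(u,0)$ with $u$ uniform on $\{0,\pm1,\pm2\}$. A record determines the $\omega(t)$, whose law is the same in every model, and the integers
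\[
x_1(t+1)=\xi_1(t)+\xi_2(t-1),\qquad 0\le t\le T-2,\quad \xi_2(-1):=0 .
\]
Under $\nu_1$, the first of these integers is odd and the others are even.

Let $w=(\theta,1-\theta)$ and fix an integer sequence that is possible under $\nu_1$. At $\theta=0$ it has probability $5^{-(T-1)}$. Switching only $\eta(0)$ to $\nu_1$ multiplies this probability by $5/2$. Switching only $\eta(t)$, for some $1\le t\le T-2$, makes $x_1(t+1)$ odd and the probability zero. The derivative of the log-probability at $\theta=0$ is therefore $5/2-(T-1)$. Hence $T\,dJ_T/d\theta=T-7/2>0$ at $\theta=0$.

The optimal filter for $\nu_2$ is $\hat x=0$. Under $\nu_1$, the history $\cY_t$ reveals $\sigma(0),\dots,\sigma(t-2)$, and $\E[x(t)\mid\cY_t]=(\sigma(t-2),0)$. The excess error is thus $1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dom} and Theorem~\ref{thm:exact}}
\begin{proof}
Put $D_\ell:=\KL{p^*_\ell}{p^w_\ell}$ and $D_0:=0$. By data processing, $D_\ell\le\ell\,[\KL{w^*}{w}+\Delta]<\infty$. In particular, \eqref{eq:plus} is well defined.

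Give the true noise labels by drawing $j(t)\sim w^*$ and then $\eta(t)\sim\mu^*_{j(t)}$. Let $P^*_\ell$ and $P^w_\ell$ be the joint laws of $(j(0),\cY_\ell)$ under the truth and under the model. We expand their divergence in two ways.

First condition on $j(0)$. Since $x(0)=0$, linearity and time invariance give
\begin{equation}\label{eq:shift}
y(0)=\omega(0),\qquad y(t+1)=HA^t\xi(0)+y'(t),
\end{equation}
where $y'$ is the record from rest driven by $\eta(1),\eta(2),\dots$. Thus $\cY_\ell$ is a fixed function of the pair $(\eta(0),\cY'_{\ell-1})$. Given $j(0)=j$, this pair has law $\mu_j^*\otimes p^*_{\ell-1}$ under the truth and $\nu_j\otimes p^w_{\ell-1}$ under the model. The chain rule and data processing yield
\begin{equation}\label{eq:up}
\KL{P^*_\ell}{P^w_\ell}\le\KL{w^*}{w}+\Delta+D_{\ell-1}.
\end{equation}

Next condition on $\cY_\ell$. Let $\Pi_\ell$ be the joint law obtained by drawing $\cY_\ell\sim p^*_\ell$ and then drawing $j(0)$ from the model's posterior. Its label marginal $w^{(\ell)}$ is the $\ell$-th term in \eqref{eq:plus}. The chain rule and data processing now yield
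\begin{equation}\label{eq:low}
\KL{P^*_\ell}{P^w_\ell}=D_\ell+\KL{P^*_\ell}{\Pi_\ell}\ge D_\ell+\KL{w^*}{w^{(\ell)}}.
\end{equation}

Together, \eqref{eq:up} and \eqref{eq:low} give
\[
D_\ell-D_{\ell-1}\le\KL{w^*}{w}-\KL{w^*}{w^{(\ell)}}+\Delta .
\]
Average over $\ell=1,\dots,T$. The left side telescopes to $J_T(w)$. By convexity, the average of $\KL{w^*}{w^{(\ell)}}$ is at least $\KL{w^*}{w^+}$. This proves \eqref{eq:dom}.

For Theorem~\ref{thm:exact}, take $\Delta=0$. By induction, each $\KL{w^*}{w_k}$ is finite, and the inequalities \eqref{eq:dom} telescope over $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stoch}}
\begin{proof}
Let $w^\circ$ minimize $\KL{\mu^*}{\mu_w}$. Draw $\eta\sim\mu^*$, and draw $j$ from its posterior given $\eta$ under the model $w^\circ$. Let $w^*$ be the resulting law of $j$, and $\mu_j^*$ the law of $\eta$ given $j$. Expand the divergence between this joint law and that of the model $w^\circ$ in both orders. This gives $\KL{\mu^*}{\mu_{w^\circ}}=\KL{w^*}{w^\circ}+\Delta$, so $\Delta\le\min_w\KL{\mu^*}{\mu_w}$.

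Every iterate has positive weights, so Proposition~\ref{prop:dom} applies. It also shows that $w_k^+(j)>0$ whenever $w^*(j)>0$. Given $w_k$, the count $M_j$ is binomial with parameters $M$ and $w_k^+(j)$. Hence $\E[1/(M_j+1)\mid w_k]\le1/((M+1)w_k^+(j))$, and Jensen's inequality gives
\[
\E\Big[\log\frac{w_k^+(j)}{w_{k+1}(j)}\,\Big|\,w_k\Big]\le\log\frac{M+N}{M+1}\le\frac NM .
\]
Average over $j\sim w^*$ and combine with \eqref{eq:dom} to obtain
\[
\E J_T(w_k)\le\E\,\KL{w^*}{w_k}-\E\,\KL{w^*}{w_{k+1}}+\Delta+N/M .
\]
Sum over $k$ and use $\KL{w^*}{w_0}\le\log N$.
\end{proof}

\subsection{Two lemmas for Theorem~\ref{thm:poly}}
In this subsection and the next, $C$ denotes constants that depend only on $(A,H)$. The degrees of all polynomials depend only on $(n,m)$. Let $\mu^h:=\mu^**\cN(0,h^2I)$, and let $p^h_T$ be the law of a record from rest under $\mu^h$.

\begin{lemma}\label{lem:smooth}
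Under Assumption~\ref{as:main}, let $\|v\|\le\sqrt n\,h$. The law of $\cY_T$ started from $x(0)=v$ under $\mu^*$ is within TV distance $CbhT^{n+1}$ of $p^h_T$.
\end{lemma}

\begin{proof}
Suppose first that $\xi$ is $b$-smooth. For the outputs, starting from $v$ is the same as starting from rest and shifting $\eta(0)$ by $(Av,Hv)$. Conditionally on the added Gaussians, the two noise sequences therefore differ by deterministic shifts. Their norms have expected sum at most $ChT$, and smoothness gives the bound $CbhT$.

Otherwise $\rho(A)\le1$, so $\|A^t\|\le C(t+1)^{n-1}$. Condition also on the original process noise. The two records then differ by a deterministic shift of each $\omega(t)$, of expected norm at most $ChT^n$. Apply the smoothness of $\omega(t)$ and sum over $t<T$.
\end{proof}

The next lemma gives an error bound for grid-based smoothing in the style of \cite{kitagawa}. The record need not be typical for the model.

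\begin{lemma}\label{lem:infer}
Let $\nu_j=\cN(\zeta_j,h^2I)$ for $j=1,\dots,N$, with $\|\zeta_j\|\le\Gamma$ and $h\le1\le\Gamma$. Let $\gamma\in(0,1/2]$. There is a routine that takes $w$ and $\cY_\ell$, $\ell\le T$, and returns a random pair $(j(0),x(\ell))$ in $\mathrm{poly}(T,N,\Gamma,1/h,1/\gamma)$ operations. If $\cY_\ell$ is produced from rest by some noise sequence with all $\|\eta(t)\|\le\Gamma$, then the law of this pair is within TV distance $\gamma$ of its posterior under $w$.
\end{lemma}

\begin{proof}
For a path $x=(x(1),\dots,x(\ell))$, with $x(0)=0$, put
\[
\eta_x(t):=\big(x(t+1)-Ax(t),\,y(t)-Hx(t)\big),\qquad V(x):=\sum_{t<\ell}\|\eta_x(t)\|^2 .
\]
The posterior density of the path is proportional to
\[
\Phi(x):=\prod_{t<\ell}\sum_jw(j)\exp\big(-\|\eta_x(t)-\zeta_j\|^2/(2h^2)\big).
\]
Let $x^\circ$ be the path of the bounded noise sequence. On the unit cube about $x^\circ$ we have $\Phi\ge\exp(-CT\Gamma^2/h^2)$, so $\int\Phi$ obeys the same lower bound. On the other hand, $\|\eta-\zeta_j\|^2\ge\|\eta\|^2/2-\Gamma^2$ gives
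\[
\Phi(x)\le\exp\big(T\Gamma^2/(2h^2)-V(x)/(4h^2)\big).
\]
The map from paths to process noises has unit Jacobian, so $\int\exp(-V/(8h^2))\le C^T$. Hence the event $V>\Gamma_1^2$ has posterior probability at most $C^T\exp((CT\Gamma^2-\Gamma_1^2/8)/h^2)$. This is at most $\gamma/2$ when $\Gamma_1^2$ is a large constant multiple of $T\Gamma^2+\log(1/\gamma)$.

Set $\check x(t):=0$ for $t<n$. Every path with $V\le\Gamma_1^2$, including $x^\circ$, lies in the tube $\max_t\|x(t)-\check x(t)\|_\infty\le C\Gamma_1$, which can be computed from the record. Comparison with $x^\circ$ shows that $\|\eta_x(t)\|\le C\Gamma_1$ throughout the tube. There, $\log\Phi$ is Lipschitz in the supremum norm with constant $CT\Gamma_1/h^2$.

Partition each time slice of the tube into equal cubes, whose side is a small constant multiple of $\gamma h^2/(T\Gamma_1)$. Each slice has polynomially many cubes. Replacing every $x(t)$ by the center of its cube changes $\log\Phi$ by at most $\gamma/8$, and so changes the normalized density on the tube by at most $\gamma/2$ in TV. The modified density is a product of factors, each involving two consecutive cubes. A forward-backward pass samples the sequence of cubes exactly. Choose a uniform point in each cube, and then draw $j(0)$ given $\eta_x(0)$ by Bayes' rule.
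\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}
\begin{proof}
It suffices to achieve excess error $C\eps$. Set
\[
B^2=\frac b\eps,\quad\delta=\frac{\eps^2}b,\quad S=\lceil\delta^{-2}\rceil,\quad T=(S+1)n,\quad h=\frac{\delta}{bT^{n+1}},\quad\varrho=\frac1h\sqrt{\frac b\delta}.
\]
These parameters and their inverses are bounded by polynomials in $b/\eps$, and $B^2\delta=b/B^2=\eps$. All predictions of $r^B$ below lie in the ball of radius $B$, so their squared errors are at most $4B^2$. An event of probability $C\delta$, or a change of $C\delta$ in TV, therefore affects an expected squared error by at most $C\eps$.

\emph{Step 1: training.} Add to each record an independent simulated record driven by $\cN(0,h^2I)$ noise. The true noise law becomes $\mu^h$. Let $J_T^h$ and $e_i^h$ denote $J_T$ and $e_i^*$ for this law.

Use the dictionary $\cN(\zeta_j,h^2I)$, where the $\zeta_j$ are the points of $h\sqrt\delta\,\bZ^{n+m}$ with norm at most $\varrho+\sqrt{n+m}$. Its size $N$ is polynomial. Let $\zeta(\eta)$ be the lattice point nearest to $\eta$ if $\|\eta\|\le\varrho$, and $0$ otherwise. By joint convexity of the divergence,
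\[
\min_w\KL{\mu^h}{\mu_w}\le\frac{\E\|\eta-\zeta(\eta)\|^2}{2h^2}\le\frac{(n+m)h^2\delta+b/\varrho^2}{2h^2}\le C\delta .
\]
Run \eqref{eq:sem} with $K=\lceil\delta^{-1}\log N\rceil$ and $M=\lceil N/\delta\rceil$, and let $w$ be uniform among $w_0,\dots,w_{K-1}$. Theorem~\ref{thm:stoch} gives $\E J_T^h(w)\le C\delta$. Lemma~\ref{lem:smooth} with $v=0$ gives $e_i^h\le e_i^*+C\eps$. Applying \eqref{eq:pinsker} to $\mu^h$, we obtain
\begin{equation}\label{eq:trained}
\frac1S\sum_{i=1}^S\E\|r^B(in)-f_i^w(\cY_{in})\|^2\le\frac1S\sum_{i=1}^Se_i^*+C\eps
\end{equation}
for an independent record $\cY_T\sim p^h_T$.

\emph{Step 2: implementation.} Take a polynomially large $\Gamma\ge\varrho+\sqrt{n+m}$ with $\Gamma^4\ge KMTb/\delta$. By Markov's inequality, with probability at least $1-C\delta$ all noise vectors in the training records, and in the record of \eqref{eq:trained}, have norm at most $\Gamma$. Draw the labels using Lemma~\ref{lem:infer} with $\gamma=\delta/(KM)$. The implemented and ideal values of $w$ can then be coupled to agree with probability at least $1-C\delta$.

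To evaluate $f_i^w$, draw $x(in)$ using Lemma~\ref{lem:infer}, simulate $n$ further outputs under $w$, and compute $r^B(in)$. Let $\hat f_i$ be the average of $\lceil\delta^{-2}\rceil$ independent repetitions. For a record with noise bounded by $\Gamma$, we have $\E\|\hat f_i-f_i^w\|\le CB\delta$. Hence \eqref{eq:trained} holds for the implemented predictors $\hat f_i$, with a larger $C$.

\emph{Step 3: a window with hidden initial state.} Let $\mathcal U$ consist of the points of $h\bZ^n$ with norm at most $\varrho+\sqrt n$. Then $\log|\mathcal U|\le C\log(1/\delta)$. Consider a trajectory of \eqref{eq:sys} under $\mu^*$ with any initial law, and a time $t_0\ge n$. For each $u\in\mathcal U$, form the shifted record
\[
y^u(s):=y(t_0+s)-HA^s\big(\check x(t_0)+u\big),\qquad 0\le s<T .
\]
Its residual at time $in$ is $r(t_0+in)$, whatever $u$ is.

In round $i=1,\dots,S$, candidate $u$ predicts $r^B(t_0+in)$ by $\hat f_i(\cY^u_{in})$. Let $\hat r_{t_0,i}$ be the weighted average of these predictions. The weight of $u$ is proportional to $\exp(-\mathcal L_u/(8B^2))$, where $\mathcal L_u$ is its total squared error in the earlier rounds. This uses only the outputs at times $t_0-n,\dots,t_0+in-1$.

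For $\|r\|\le B$, the function $\hat r\mapsto\exp(-\|r-\hat r\|^2/(8B^2))$ is concave on the ball of radius $B$. The standard bound for exponential weights \cite[Ch.~3]{cbl} therefore applies: on every sample path, the total squared error of $\hat r_{t_0,i}$ exceeds that of any candidate by at most $8B^2\log|\mathcal U|\le CS\eps$.

With probability at least $1-Cb/\varrho^4\ge1-C\delta$, the candidate $u$ nearest to $x(t_0)-\check x(t_0)$ leaves an error $v=x(t_0)-\check x(t_0)-u$ with $\|v\|\le\sqrt n\,h$. Given the noise before $t_0$, the sequence $y^u$ is a record started from $v$. By Lemma~\ref{lem:smooth}, its law is within $C\delta$ of $p^h_T$. Steps 1 and 2 now give
\begin{equation}\label{eq:window}
\frac1S\sum_{i=1}^S\lambda_i\le\frac1S\sum_{i=1}^Se_i^*+C\eps,\qquad\lambda_i:=\E\|r^B(t_0+in)-\hat r_{t_0,i}\|^2 .
\end{equation}
The shifted records are fixed functions of $\eta(t_0-n),\eta(t_0-n+1),\dots$. Thus $\lambda_i$ depends neither on $t_0$ nor on the initial law.

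\emph{Step 4: the policy.} For $t\ge T$, define
\[
\hat r(t):=\frac1S\sum_{i=1}^S\hat r_{t-in,\,i},\qquad\hat x_\cP(t):=\check x(t)+\hat r(t).
\]
This policy is time-invariant, uses the last $T$ outputs, and has polynomial cost. By convexity, $\E\|r^B(t)-\hat r(t)\|^2\le S^{-1}\sum_i\lambda_i$. Since $\|\hat r(t)\|\le B$,
\[
\|r(t)-\hat r(t)\|^2\le\|r^B(t)-\hat r(t)\|^2+4\|r(t)\|^2\,\mathbf 1\{\|r(t)\|>B\}.
\]
The last term has expectation at most $4\E\|r(t)\|^4/B^2\le C\eps$. Combining this with \eqref{eq:window} and both parts of \eqref{eq:surr} yields $\cE_t(\cP)+v_0\le\cE_t^*+v_0+C\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
\begin{proof}
We encode the secret in the process noise so that, in steady state, it shows only through a relation among $g+1$ consecutive outputs. Put
\[
\tau=g+1,\qquad p=2(2\tau)^{-\tau},\qquad\beta=\E\cos(2\pi e)=\exp(-\pi\alpha^2),\qquad\kappa=\beta^{1/\tau}/(2\tau).
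\]
Then $p\le1/(4\tau)$, $\beta\ge\beta_0:=\exp(-\pi)$ and $2\kappa^\tau=p\beta$. With probability $1-O(g^2/q)$, the $2g+1$ residues $0,\pm s_1,\dots,\pm s_g$ are distinct. We assume this, and set $s_0=s_{g+1}=0$.

\emph{Step 1: a noise law modulo $q$.} Let $(a_t,a_t',\chi_t)\in\bZ_q^2\times\{\pm1\}$ be i.i.d., with density
\begin{equation}\label{eq:dens}
1+2\kappa\sum_{i=0}^{g-1}\cos\frac{2\pi(s_ia+s_{i+1}a')}q+2\kappa\,\chi\cos\frac{2\pi s_ga}q
\end{equation}
relative to the uniform law. This function is nonnegative because $2\kappa\tau\le1$, and it has mean one. Put $o_t:=a_t+a'_{t-1}$.

Call a set of $\tau$ consecutive integers a \emph{window}. For $W=\{t,\dots,t+g\}$, define
\[
\psi_W:=\chi_{t+g}\cos\Big(\frac{2\pi}q\sum_{i=1}^gs_io_{t+i}\Big).
\]
We claim that, for every $\ell$, the density of $(o_1,\dots,o_\ell,\chi_0,\dots,\chi_\ell)$ relative to the uniform law is
\begin{equation}\label{eq:windows}
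\sum_{\mathcal W}\ \prod_{W\in\mathcal W}p\beta\,\psi_W ,
\end{equation}
where $\mathcal W$ ranges over the families of disjoint windows in $\{0,\dots,\ell\}$, including the empty family.

To see this, multiply \eqref{eq:dens} over $t=0,\dots,\ell$ and expand in the characters $\exp(2\pi\mathrm i\sum_t(z_ta_t+z'_ta'_t)/q)$. Each pair $(z_t,z'_t)$ is either $(0,0)$, with weight $1$, or $\pm(s_i,s_{i+1})$ for some $0\le i\le g$, with weight $\kappa$. For $i=g$ there is an extra factor $\chi_t$. Substitute $a_t=o_t-a'_{t-1}$ for $t\ge1$, and average over $a_0,a'_0,\dots,a'_\ell$. A term survives exactly when $z_0=0$, $z'_\ell=0$ and $z'_{t-1}=z_t$ for all $1\le t\le\ell$.

The surviving terms are thus closed walks from $0$. Because the residues are distinct, each excursion from $0$ is $0\to s_1\to\dots\to s_g\to0$ or its negative. It occupies one window $W$, and the two signs together contribute $2\kappa^\tau\psi_W$. This proves \eqref{eq:windows}.

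\emph{Step 2: sampling \eqref{eq:windows} from LWE samples.} We need a random family of disjoint windows that contains any given disjoint family $\mathcal W$ with probability exactly $p^{|\mathcal W|}$. This is Shearer's measure \cite{shearer}, which here has a simple renewal construction.

Let $Z_j=1$ for $j\le0$, and $Z_j=Z_{j-1}-pZ_{j-\tau}$ for $j\ge1$. We have $Z_j\ge(1-2p)Z_{j-1}>0$ by induction, since the earlier cases give $Z_{j-\tau}\le(1-2p)^{-(\tau-1)}Z_{j-1}\le2Z_{j-1}$. Also $Z_j\le(1-p)Z_{j-1}$, so $Z_j\to0$. Start the first window at the $j$-th position with probability $Z_{j-1}-Z_j=pZ_{j-\tau}$, and restart independently after that window ends. By induction on $j$, the probability that some window starts at the $j$-th position is
\[
pZ_{j-\tau}+(1-Z_{j-\tau})p=p .
\]
The renewal property then gives the product formula.

Keep the windows contained in $\{0,\dots,\ell\}$. For each such window $\{t,\dots,t+g\}$, take a fresh sample $(v,\theta)$. Set $(o_{t+1},\dots,o_{t+g})=v$, and let $\chi_{t+g}$ be a random sign with mean $\cos(2\pi\theta)$. Draw all remaining variables uniformly and independently. If the samples have secret $s$, the density given the selected windows is $\prod_W(1+\beta\psi_W)$. Its average over the selection is exactly \eqref{eq:windows}. If the samples are uniform, then all the $o_t$ and $\chi_t$ are uniform and independent.

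\emph{Step 3: lifting to the reals.} Let $\Lambda=\lceil q/p\rceil$. Given all residues and signs, lift each $a_t$ independently to an integer $\tilde a_t\in a_t+q\bZ$, choosing $z$ with probability proportional to $\exp(-z^2/(q\Lambda)^2)$. Lift each $a'_t$ in the same way, and set
\[
\xi(t):=(8\tilde a_t,\ 8\tilde a'_t+2\chi_t).
\]
These vectors are i.i.d. They have zero mean, because \eqref{eq:dens} is even in $(a,a')$ and $\E\chi_t=0$. Assumption~\ref{as:main} holds with $b=O((q\Lambda)^4)$. The system \eqref{eq:delay} is in steady state from time $2$, and for $t\ge1$,
\begin{equation}\label{eq:hardout}
y(t+1)=8(\tilde a_t+\tilde a'_{t-1})+2\chi_{t-1}+\omega(t+1).
\end{equation}

The Poisson summation formula reads
\[
\sum_{z\in x+q\bZ}\exp(-z^2/\varsigma^2)=\frac{\varsigma\sqrt\pi}q\sum_{j\in\bZ}\exp(-\pi^2\varsigma^2j^2/q^2)\cos\frac{2\pi jx}q .
\]
Write $\iota:=\exp(-\Lambda^2)$. Differentiating in $x$, with $\varsigma=q\Lambda$, shows that every lift has conditional mean $O(\iota)$. Next use $\varsigma=q\Lambda/\sqrt2$ and the identity $z^2+(z'-z)^2=2(z-z'/2)^2+z'^2/2$. It follows that the conditional law of $\tilde a_t+\tilde a'_{t-1}$ is within TV distance $O(\iota)$ of the law on $o_t+q\bZ$ with weights $\exp(-z'^2/(2q^2\Lambda^2))$. The latter depends only on $o_t$.

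These sums are conditionally independent over $t$. From the variables of Step 2 we can therefore simulate steady-state records \eqref{eq:hardout}, jointly with the signs $\chi_t$, without knowing $s$. Each output costs $\mathrm{poly}(\Lambda)$ operations and adds TV error $O(\iota)$. Over $\mathrm{poly}(\Lambda)$ outputs, the total error is negligible.

\emph{Step 4: the test.} Run the assumed algorithm on simulated records with $\eps=(p^2\beta_0^2/100)^2$. Enforce the time bounds for training and for evaluating the policy, using the estimate $0$ if either is exceeded. Let $T$ be the window length of the policy, and fix $t=T+g$. On a fresh simulated record $\cY=(y(2),\dots,y(t+1))$, let $X$ be the policy's estimate of
\[
x_1(t+2)=8(\tilde a_{t+1}+\tilde a'_t)+2\chi_t,
\]
clipped to $[-3,3]$. The test statistic is $\chi_tX$.

If the samples are uniform, then $\chi_t$ is independent of $X$, and $\E[\chi_tX]=0$ for every outcome of the training.

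Suppose that the samples have secret $s$. By Step 3 we may argue with exact records. Given the residues and signs, the lifts $\tilde a_{t+1}$ and $\tilde a'_t$ are independent of $\cY$. The optimal estimate of $x_1(t+2)$ is therefore
\[
X^*=2\,\E[\chi_t\mid\cY]+O(\iota),
\]
which lies in $[-3,3]$. Since $|2\chi+\omega|\le3$, the record $\cY$ determines $o_1,\dots,o_t$, and hence the cosine in $\psi_W$ for $W=\{t-g,\dots,t\}$. By \eqref{eq:windows} and the orthogonality of characters, $\E\psi_W=p\beta/2$. The Cauchy--Schwarz inequality gives $\E(\E[\chi_t\mid\cY])^2\ge p^2\beta^2/4$, so that
\[
\E[\chi_tX^*]\ge p^2\beta_0^2/2-O(\iota).
\]

The excess error of a policy equals its mean-squared distance from the optimal estimate, and clipping does not increase the distance to $X^*$. By Markov's inequality, with probability at least $0.99$ over the training, $\E(X-X^*)^2\le100\eps$. In that event, for large $g$,
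\[
\E[\chi_tX]\ge p^2\beta_0^2/2-10\sqrt\eps-O(\iota)\ge p^2\beta_0^2/3 .
\]
Average $\chi_tX$ over $O(p^{-4})$ fresh records and compare the result with $p^2\beta_0^2/6$. By Hoeffding's inequality, the whole procedure decides LWE correctly with probability at least $2/3$. Its cost is polynomial in $b/\eps$ and $\Lambda$, and hence in $q$ and $g^g$.
\end{proof}

\end{document}
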